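\documentclass[11pt]{amsart}
\usepackage{amsmath, amssymb, hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbf R}
\newcommand{\prob}{\mathbb P}
\newcommand{\qprob}{\mathbb Q}
\newcommand{\rprob}{\mathbb R}
\newcommand{\expec}{\mathbb E}
\newcommand{\U}{\mathbb U}
\newcommand{\Lb}{\mathbb L}
\newcommand{\PP}{\mathcal P}
\newcommand{\iii}{i \in I}
\newcommand{\sumi}{\sum_{i \in I}}
\newcommand{\dfn}{\mathrel{\mathop:}=}
\newcommand{\pare}[1]{\left(#1\right)}
\newcommand{\bra}[1]{\left[#1\right]}

\begin{document}

\title{A short route to equilibrium in risk-sharing games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Nash equilibrium, risk sharing, reported beliefs, exponential utility, contraction}

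\begin{abstract}
Anthropelos and Kardaras introduced a game in which finitely many agents, with exponential utilities and mutually equivalent beliefs, choose which beliefs to report to the Arrow-Debreu sharing rule. They characterised its Nash equilibria, and proved that one always exists and that it is unique when there are two agents. This paper gives a short, self-contained proof of these results on an arbitrary probability space. A best response is found by minimising a function of one real variable in each state. Equilibria then correspond to the fixed points of a bounded continuous map on the agents' utility levels, and for two agents this map is a contraction. The same equations give a proof by hand of uniqueness for three agents, which Sonntag recently established with computer assistance.
\end{abstract}

\maketitle

\section*{Introduction}

When agents with exponential utilities take prices as given, the way they share risk is known in closed form; see \cite{Bor62} and \cite{Buh84}. In a market with few participants, however, each agent can move prices by misstating an exposure or an opinion. Models of such behaviour include \cite{Ant17}, where agents report their endowments, and \cite{AKV20}, where they submit demand schedules.

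The subject of this paper is the model of Anthropelos and Kardaras \cite{AK17}. Each agent reports a probability, and securities are designed and priced as if all reports were true. The main result of \cite{AK17} is that Nash equilibria of this game have a finite-dimensional characterisation, that one exists for every finite number of agents, and that there is only one when the agents are two. Larger games were recently studied by Sonntag \cite{Son26}, who showed that uniqueness persists for three agents and can fail for four or more.

\subsection*{Main contributions}
We give a new proof of the main result of \cite{AK17} under its original assumptions: utilities are exponential, actual and reported beliefs are equivalent to a baseline probability, and the probability space is arbitrary. The proof covers existence and uniqueness of best responses (Theorem \ref{thm:best}), the characterisation of equilibria (Theorem \ref{thm:char}), and their existence and two-agent uniqueness (Theorem \ref{thm:main}). It rests on three observations.

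First, an agent can be regarded as choosing a security instead of a report. In this variable, both the objective and the budget constraint are expectations of fixed functions, and the Lagrangian has a single global minimum in each state. Existence, uniqueness and the characterisation of the best response follow together.

Secondly, we parametrise candidate equilibria by the agents' utility levels and leave the pricing density unnormalised. The resulting map sends all of Euclidean space into a cube, so Brouwer's theorem applies at once. At a fixed point, the pricing density automatically has unit mass.

Thirdly, for two agents this map is a contraction with an explicit constant.

As a separate application, we prove uniqueness for three agents by elementary inequalities (Theorem \ref{thm:three}). The statement is due to \cite[Theorem 7.3]{Son26}, and only the proof is new. Nothing else in the paper depends on it.

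\subsection*{Discussion}
The original proof occupies \cite[\S\S A.2--A.6]{AK17}; we use the numbering of the arXiv version throughout. It derives first-order conditions by differentiating the response function along perturbations of the report. Since that function is not known to be concave, a separate argument shows that the conditions are sufficient. Uniqueness of the best response, and later of the two-agent equilibrium, is obtained by differentiating a price with respect to a parameter and determining the sign of a covariance. Existence uses an integrability estimate for the candidate pricing densities and the aggregate optimality of the Arrow-Debreu allocation. None of these steps is needed here, and no expectation is ever differentiated. The analysis in \cite{Son26} starts from the characterisation in \cite{AK17} and proceeds through Jacobian determinants and Brouwer degree; for three agents, it also uses computer-assisted polynomial certificates. We use no result from either paper.

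Several of our ingredients are borrowed. The equilibrium equations, the one-parameter family of candidate best responses, and the idea of applying Brouwer's theorem to a map built from certainty equivalents are all in \cite{AK17}; Remark \ref{rem:z} gives the exact relation between the two maps. Optimising a Lagrangian state by state is standard in complete-market utility maximisation, as in \cite{KLS87} and \cite{CH89}. The reduction of an equilibrium problem to one number per agent goes back to \cite{Neg60}; see \cite{Dan93} for additively separable preferences. Monotonicity and translation invariance enter our contraction estimate as they do in \cite{Bla65}.

Section \ref{sec:model} sets up the game, Section \ref{sec:best} treats best responses, and Section \ref{sec:nash} treats equilibria. The proofs are collected in Appendix \ref{sec:proofs}.

\section{The Risk-Sharing Game}\label{sec:model}

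\subsection{Notation}
Fix a probability space $(\Omega, \mathcal F, \prob)$, with expectation $\expec$. Let $\Lb^0$ be the space of real-valued random variables, identified when almost surely equal, and let $\PP$ be the set of probabilities equivalent to $\prob$. The densities with respect to $\prob$ of probabilities $\prob_i$, $\rprob_i$, $\qprob$ in $\PP$ are written $p_i$, $r_i$, $q$. The relation $X \propto Y$ means that $X = cY$ for a constant $c \in (0, \infty)$.

\subsection{Agents and preferences}
The agents are indexed by $I = \{0, \ldots, n\}$, where $n \geq 1$. Agent $i$ has risk tolerance $\delta_i \in (0,\infty)$ and beliefs $\prob_i \in \PP$, and values $X \in \Lb^0$ at
\[
\U_i(X) \dfn - \delta_i \log \expec \bra{p_i e^{-X/\delta_i}} \in [-\infty, \infty).
\]
The functional $\U_i$ is monotone, and $\U_i(X + c) = \U_i(X) + c$ for $c \in \Real$. Put $\delta \dfn \sumi \delta_i$, $\lambda_i \dfn \delta_i/\delta$ and $\delta_{-i} \dfn \delta - \delta_i$. Note that $\sumi \delta_{-i} = n \delta$.

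\subsection{Reports and outcomes}
Each agent $i$ reports some $\rprob_i \in \PP$. The \emph{outcome} of the reports consists of the valuation measure $\qprob \in \PP$ and the securities $(C_i)_{\iii}$ given by the Arrow-Debreu sharing rule
\begin{equation}\label{eq:rule}
q \propto \prod_{\iii} r_i^{\lambda_i}, \qquad C_i \dfn \delta_i \log (r_i/q) - \delta_i \expec_{\qprob} \bra{\log (r_i/q)}.
\end{equation}
This is well defined. The product is at most $\sumi \lambda_i r_i$, so it is integrable. Each $\log(r_i/q)$ is bounded above by $r_i/q \in \Lb^1(\qprob)$, and $\sumi \delta_i \log(r_i/q)$ is constant, so each $\log(r_i/q)$ is $\qprob$-integrable. Directly from \eqref{eq:rule}, a pair $(\qprob, (C_i)_{\iii})$ is the outcome of $(\rprob_i)_{\iii}$ if and only if
\begin{equation}\label{eq:outcome}
\sumi C_i = 0, \qquad \expec_\qprob[C_i] = 0 \quad \text{and} \quad r_i \propto q e^{C_i/\delta_i}, \quad \forall \iii.
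\end{equation}
In particular, the outcome determines the reports.

\begin{defn}\label{def:nash}
A report $\rprob_i$ is a \emph{best response} to $(\rprob_j)_{j \neq i}$ if it maximises $\U_i(C_i)$ over all reports in $\PP$, with the other reports held fixed. A \emph{Nash equilibrium} is the outcome of a collection of reports in which each is a best response to the others.
\end{defn}

In view of \eqref{eq:outcome}, this agrees with \cite[Definition 3.1]{AK17}.

\section{Best Responses}\label{sec:best}

The following result contains Proposition 2.2 and Theorem 2.7 of \cite{AK17}. Its proof is in \S \ref{proof:best}.

\begin{thm}\label{thm:best}
Fix $\iii$ and reports $(\rprob_j)_{j \neq i}$ in $\PP$. Agent $i$ has exactly one best response. A report $\rprob_i \in \PP$ is the best response if and only if the resulting outcome satisfies
\begin{equation}\label{eq:foc}
p_i \propto q \pare{1 + \frac{C_i}{\delta_{-i}}} e^{C_i/\delta_i}.
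\end{equation}
\end{thm}

Condition \eqref{eq:foc} forces $C_i > -\delta_{-i}$. If this bound holds for every agent and $\sumi C_i = 0$, then the positive random variables $\delta_{-i} + C_i$ add up to $n \delta$, and therefore
\begin{equation}\label{eq:bound}
|C_i| < n \delta, \quad \forall \iii.
\end{equation}

\section{Nash Equilibrium}\label{sec:nash}

\subsection{Characterisation}
Let $(\qprob^*, (C_i^*)_{\iii})$ be the outcome of the truthful reports $(\prob_i)_{\iii}$, and let $q^*$ be the density of $\qprob^*$. The equivalence of (1) and (3) below is \cite[Theorem 3.2]{AK17}; the sequel uses only (1) and (2). The proof is in \S \ref{proof:char}.

\begin{thm}\label{thm:char}
For $(\qprob, (C_i)_{\iii}) \in \PP \times (\Lb^0)^I$, the following are equivalent.
\begin{enumerate}
\item The pair is a Nash equilibrium.
\item $\sumi C_i = 0$, and every $\iii$ satisfies \eqref{eq:foc} and $\expec_\qprob[C_i] = 0$.
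\item The random variables $D_i \dfn 1 + C_i/\delta_{-i}$ are strictly positive and, with $L \dfn \sumi \lambda_i \log D_i$,
\begin{itemize}
\item[(N1)] there is $z \in \Real^I$ with $\sumi z_i = 0$ such that $C_i + \delta_i \log D_i = z_i + C_i^* + \delta_i L$ for all $\iii$;
\item[(N2)] $q \propto q^* e^{-L}$;
\item[(N3)] $\expec_\qprob[C_i] = 0$ for all $\iii$.
\end{itemize}
\end{enumerate}
\end{thm}

\subsection{Utility levels as fixed points}
We now give names to the constants of proportionality in \eqref{eq:foc}. For $u \in \Real^I$, consider the system
\begin{equation}\label{eq:system}
\sumi C_i = 0, \qquad q \pare{1 + \frac{C_i}{\delta_{-i}}} = p_i \exp \pare{\frac{u_i - C_i}{\delta_i}}, \quad \forall \iii.
\end{equation}
The unknowns are the securities and a strictly positive random variable $q$, which is \emph{not} required to have unit mean. The system can therefore be solved separately in each state. The next result is proved in \S \ref{proof:fixed}.

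\begin{prop}\label{prop:fixed}
For every $u \in \Real^I$, the system \eqref{eq:system} has a unique solution $(q(u), (C_i(u))_{\iii})$. The map
\[
\Phi : \Real^I \to [-n\delta, n\delta]^I, \qquad \Phi_i(u) \dfn \U_i(C_i(u)),
\]
is well defined and continuous. Identifying valuation measures with their densities, $u \mapsto (q(u), (C_i(u))_{\iii})$ is a bijection from the fixed points of $\Phi$ onto the Nash equilibria.
\end{prop}

\begin{rem}\label{rem:z}
Adding a multiple of $(\delta_i)_{\iii}$ to $u$ rescales $q(u)$ and leaves the securities unchanged, so only $n$ parameters matter. Put $u_i^* \dfn \U_i(C_i^*)$. For $z$ in the hyperplane $\sumi z_i = 0$, the securities $C_i(z + u^*)$ are the candidates of \cite[Proposition 3.5]{AK17}. The map used in \cite[\S A.6]{AK17} sends $z$ to the projection of $\Phi(z + u^*) - u^*$ onto this hyperplane along $(\delta_i)_{\iii}$.
\end{rem}

\subsection{Existence and uniqueness}
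We can now state the main result, which is \cite[Theorem 3.7]{AK17} with the addition of a contraction estimate. Its proof is in \S \ref{proof:main}.

\begin{thm}\label{thm:main}
For every $n \geq 1$, the game has a Nash equilibrium. If $I = \{0,1\}$, then $\Phi$ is a contraction in the maximum norm, with constant $(1 + 4 \lambda_0 \lambda_1)^{-1}$, and the Nash equilibrium is unique.
\end{thm}

For two agents, the iterates of $\Phi$ thus converge geometrically to the equilibrium utility levels from any starting point.

\subsection{Three agents}
A closer comparison of two solutions of \eqref{eq:system}, carried out in \S \ref{proof:three}, recovers \cite[Theorem 7.3]{Son26}.

\begin{thm}\label{thm:three}
If $I = \{0,1,2\}$, the Nash equilibrium is unique.
\end{thm}

The number of agents cannot be increased further: \cite[Theorem 3.1]{Son26} gives a four-agent game with at least three equilibria.

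\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:best}}\label{proof:best}
Write $a \dfn \delta_i$, $b \dfn \delta_{-i}$ and $\rho \dfn \prod_{j \neq i} r_j^{\delta_j/b}$. As a geometric mean of densities, $\rho$ is strictly positive and integrable.

\subsubsection{Attainable securities}
For any report of agent $i$, \eqref{eq:outcome} gives $\rho \propto q e^{-C_i/b}$, so that
\begin{equation}\label{eq:invert}
q \propto \rho e^{C_i/b}, \qquad r_i \propto \rho e^{C_i/a + C_i/b}.
\end{equation}
Hence the security $C = C_i$ determines the report, and it satisfies
\begin{equation}\label{eq:attain}
\expec \bra{\rho e^{C/a + C/b}} < \infty, \qquad \expec \bra{\rho C e^{C/b}} = 0.
\end{equation}
Conversely, let $C \in \Lb^0$ satisfy \eqref{eq:attain}, and let agent $i$ report $r_i \propto \rho e^{C/a + C/b}$. Then \eqref{eq:rule} gives $q \propto r_i^{\lambda_i} \rho^{1 - \lambda_i} \propto \rho e^{C/b}$, and consequently $C_i = C - \expec_\qprob[C] = C$. The agent's problem is therefore to minimise $\expec[p_i e^{-C/a}]$ subject to \eqref{eq:attain}.

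\subsubsection{Minimisation state by state}
The function $h(x) \dfn (1 + x/b) e^{x/a + x/b}$ is negative for $x < -b$, and increases strictly from $0$ to $\infty$ on $[-b, \infty)$. For $k > 0$, define $X_k > -b$ by $\rho h(X_k) = k p_i$. In each state, the function
\[
\Lambda_k(x) \dfn k a p_i e^{-x/a} + \rho x e^{x/b}, \quad x \in \Real,
\]
has derivative $e^{-x/a} (\rho h(x) - k p_i)$, which is negative for $x < X_k$ and positive for $x > X_k$. Thus $X_k$ is its unique global minimiser.

For every $C$ satisfying \eqref{eq:attain}, we have $\expec[\Lambda_k(C)] = k a \expec[p_i e^{-C/a}]$. It follows that, \emph{if $X_k$ satisfies \eqref{eq:attain}, then it is the unique solution of the agent's problem}; the minimum is finite because $X_k > -b$.

It remains to find such a $k$. Considering the events $\{X_k \leq 0\}$ and $\{X_k > 0\}$ separately, we obtain
\[
\rho e^{X_k/a + X_k/b} \leq \rho + k p_i, \qquad \big| \rho X_k e^{X_k/b} \big| \leq b (\rho + k p_i).
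\]
So the first condition in \eqref{eq:attain} holds for every $k$, and $B(k) \dfn \expec[\rho X_k e^{X_k/b}]$ is finite and continuous by dominated convergence. As $k$ runs from $0$ to $\infty$, $X_k$ increases from $-b$ to $\infty$, and $x e^{x/b}$ is increasing on $[-b, \infty)$. Monotone convergence gives $B(0+) < 0$ and $B(\infty) = \infty$, so $B$ has a zero.

We have shown that the best response exists and is unique, and that a report is the best response exactly when $C_i = X_k$ for some $k > 0$. The latter condition reads $\rho h(C_i) \propto p_i$, which by \eqref{eq:invert} is \eqref{eq:foc}. \qed

\subsection{Proof of Theorem \ref{thm:char}}\label{proof:char}
By \eqref{eq:outcome} and Theorem \ref{thm:best}, (1) implies (2). If (2) holds, the securities are bounded by \eqref{eq:bound}, so $r_i \propto q e^{C_i/\delta_i}$ defines reports in $\PP$. Their outcome is the given pair by \eqref{eq:outcome}, and Theorem \ref{thm:best} yields (1).

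Since $p_i \propto q^* e^{C_i^*/\delta_i}$, condition \eqref{eq:foc} says that $D_i > 0$ and that
\begin{equation}\label{eq:const}
C_i + \delta_i \log D_i - C_i^* + \delta_i \log (q/q^*) \quad \text{is constant}.
\end{equation}
Recall that $\sumi C_i^* = 0$. Under (2), summing \eqref{eq:const} over $i$ gives (N2). Substituting (N2) in \eqref{eq:const} gives the equations in (N1), and their sum gives $\sumi z_i = 0$. Conversely, under (3), summing (N1) gives $\sumi C_i = 0$, while (N1) and (N2) together give \eqref{eq:const}. \qed

\subsection{Proof of Proposition \ref{prop:fixed}}\label{proof:fixed}
Let $g_i : \Real \to (-\delta_{-i}, \infty)$ be the inverse of the increasing homeomorphism $x \mapsto x + \delta_i \log(1 + x/\delta_{-i})$. Then \eqref{eq:system} says that
\[
C_i = g_i (u_i + \delta_i \log p_i - \delta_i \log q), \quad \forall \iii,
\]
and that these quantities add up to zero. In each state, their sum decreases continuously and strictly from $\infty$ to $-n\delta$ as $q$ runs over $(0, \infty)$. There is thus exactly one root $q$, and by strict monotonicity it is a continuous function of the vector $(u_i + \delta_i \log p_i)_{\iii}$. Hence the solution is measurable, and continuous in $u$ in each state. By \eqref{eq:bound} and bounded convergence, $\Phi$ is continuous with values in $[-n\delta, n\delta]^I$.

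Taking expectations in \eqref{eq:system}, we find that its solution satisfies
\begin{equation}\label{eq:key}
\expec \bra{q (\delta_{-i} + C_i)} = \delta_{-i} \exp \pare{\frac{u_i - \Phi_i(u)}{\delta_i}}, \quad \forall \iii.
\end{equation}
Suppose that $\Phi(u) = u$. Summing \eqref{eq:key} over $i$ gives $n \delta \expec[q] = n \delta$, so $q$ is the density of some $\qprob \in \PP$. Then \eqref{eq:key} reduces to $\expec_\qprob[C_i] = 0$, and Theorem \ref{thm:char} shows that we have a Nash equilibrium.

Conversely, by Theorem \ref{thm:char}, a Nash equilibrium solves \eqref{eq:system} for exactly one $u$ and makes the left-hand side of \eqref{eq:key} equal to $\delta_{-i}$. Hence $\Phi(u) = u$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}
By Brouwer's theorem, a continuous map of a compact cube in Euclidean space into itself has a fixed point. Existence therefore follows from Proposition \ref{prop:fixed}.

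Let $I = \{0,1\}$, so that $C_1(u) = -C_0(u)$. Eliminating $q$ from \eqref{eq:system} gives
\[
G(C_0(u)) = \lambda_1 u_0 - \lambda_0 u_1 + \frac{\delta_0 \delta_1}{\delta} \log \frac{p_0}{p_1}, \quad \text{where} \quad G(x) \dfn x + \frac{\delta_0 \delta_1}{\delta} \log \frac{1 + x/\delta_1}{1 - x/\delta_0}.
\]
On $(-\delta_1, \delta_0)$, we have
\[
G'(x) = 1 + \frac{\delta_0 \delta_1}{(\delta_1 + x)(\delta_0 - x)} \geq 1 + 4 \lambda_0 \lambda_1.
\]
Hence, for all $u, u' \in \Real^I$ and both agents $i$,
\[
|C_i(u) - C_i(u')| \leq \frac{\max \{|u_0 - u_0'|, |u_1 - u_1'|\}}{1 + 4 \lambda_0 \lambda_1}.
\]
Since $\U_i$ is monotone and commutes with the addition of constants, the same bound holds for $|\Phi_i(u) - \Phi_i(u')|$. Thus $\Phi$ is a contraction, and it has only one fixed point. \qed

\subsection{Proof of Theorem \ref{thm:three}}\label{proof:three}
Dividing all $\delta_i$, $u_i$ and $C_i$ by $\delta$, we may assume that $\delta = 1$. Let $u$ and $u'$ be fixed points of $\Phi$, with equilibria $(q, (C_i)_{\iii})$ and $(q', (C_i')_{\iii})$. Put
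\[
v_i \dfn u_i' - u_i, \qquad X_i \dfn C_i' - C_i, \qquad Y_i \dfn \delta_{-i} + C_i, \qquad Y_i' \dfn Y_i + X_i.
\]
We must show that $v = 0$. Two of the three numbers $v_i$ are both nonpositive or both nonnegative. Exchanging $u$ with $u'$ and relabelling the agents if necessary, we may assume that $v_1, v_2 \leq 0$ and $\delta_1 \leq \delta_2$. In particular, $\delta_1 \leq 1/2$.

The $Y_i$ are positive with sum $2$, and so are the $Y_i'$. By \eqref{eq:system},
\begin{equation}\label{eq:M}
M_i \dfn \log \frac{q' Y_i'}{q Y_i} = \frac{v_i - X_i}{\delta_i},
\end{equation}
which is a bounded random variable. Since $\expec[q Y_i] = \expec[q' Y_i'] = \delta_{-i}$, the density $q Y_i/\delta_{-i}$ defines some $\qprob_i \in \PP$, and
\begin{equation}\label{eq:mass}
\expec_{\qprob_i} \bra{e^{M_i}} = 1.
\end{equation}
For $j \in \{1,2\}$, in any state and for any $t$ with $0 \leq t \leq \min\{X_0, -X_j\}$, we also have
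\begin{equation}\label{eq:pair}
M_0 - M_j = \log \frac{Y_0'}{Y_0} + \log \frac{Y_j}{Y_j'} \geq \int_0^t \pare{\frac{1}{Y_0 + s} + \frac{1}{Y_j - s}} \mathrm{d}s \geq \frac{4t}{Y_0 + Y_j} \geq 2t.
\end{equation}

\subsubsection{Comparing the changes in utility}
Let $\{j, l\} = \{1,2\}$. By \eqref{eq:mass}, the event $\{M_j \geq 0\}$ has positive probability. On this event, \eqref{eq:M} gives $X_j \leq v_j \leq 0$, and hence $q' \geq q$. It follows that $X_l \leq 0$ there, since otherwise the two expressions for $M_l$ in \eqref{eq:M} would have opposite signs. Thus $X_0 \geq -X_j \geq |v_j|$, and \eqref{eq:pair} gives $M_0 \geq 2|v_j|$. As $v_0 = X_0 + \delta_0 M_0$, we conclude that
\[
|v_j| \leq K \dfn \frac{v_0}{1 + 2\delta_0}, \quad j \in \{1,2\}.
\]
If $K = 0$, we are done. Assume that $K > 0$, and put $N \dfn 2K - M_0$ and $\xi_j \dfn -X_j$. From \eqref{eq:M},
\begin{equation}\label{eq:N}
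\xi_1 + \xi_2 = X_0 = K + \delta_0 N, \qquad \xi_j - K \leq \delta_j M_j, \quad j \in \{1,2\}.
\end{equation}

\subsubsection{A pointwise bound}
We work on the event $\{N > 0\}$, where $X_0 > K$. If $\xi_j \geq K$, then $M_j \geq 0$ by \eqref{eq:N}, and \eqref{eq:pair} with $t = K$ gives $N \leq 0$. Hence $\xi_1, \xi_2 < K < \xi_1 + \xi_2$, and so $\xi_1$ and $\xi_2$ are both positive.

For agent $1$, \eqref{eq:N} and \eqref{eq:pair} with $t = \xi_1$ give $\xi_1 - K \leq \delta_1 (2K - N - 2\xi_1)$. Therefore $\delta_1 N \leq (1 + 2\delta_1)(K - \xi_1) \leq 2(K - \xi_1)$, and
\begin{equation}\label{eq:xi}
2 \xi_2 = 2(K - \xi_1) + 2 \delta_0 N \geq \delta_{-2} N.
\end{equation}
For agent $2$, use $\log(Y_0'/Y_0) \geq X_0/Y_0' \geq X_0/2$ and $\log(Y_2/Y_2') \geq \xi_2/Y_2$. Together with \eqref{eq:N}, these give
\[
\xi_2 - K \leq \delta_2 M_2 \leq \delta_2 \pare{2K - N - \frac{K + \delta_0 N}{2} - \frac{\xi_2}{Y_2}},
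\]
that is, $2\xi_2 (1 + \delta_2/Y_2) + \delta_2 (2 + \delta_0) N \leq (2 + 3\delta_2) K$. Inserting \eqref{eq:xi} and using $\delta_{-2} + \delta_2 = 1$, we obtain
\[
N \leq f(Y_2), \quad \text{where} \quad f(y) \dfn \frac{(2 + 3\delta_2) K}{1 + \delta_2 (1 + \delta_0 + \delta_{-2}/y)}, \quad y > 0.
\]
Since $f$ is positive, this bound also holds on $\{N \leq 0\}$.

\subsubsection{Averaging}
The function $f$ is increasing and concave. As $Y_0 \leq 2$, we have $\expec_{\qprob_0}[Y_2] = \expec[q Y_0 Y_2]/\delta_{-0} \leq 2\delta_{-2}/\delta_{-0}$. Jensen's inequality now gives
\[
\expec_{\qprob_0}[N] \leq f \pare{\frac{2 \delta_{-2}}{\delta_{-0}}} = 2K \, \frac{2 + 3\delta_2}{2 + 3\delta_2 + \delta_0 \delta_2} < 2K.
\]
Thus $\expec_{\qprob_0}[M_0] > 0$, which contradicts \eqref{eq:mass} because $e^{M_0} \geq 1 + M_0$. Hence $K = 0$ and $u = u'$. \qed

\end{document}
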